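\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Cost of Staying Monotone-Smooth:\\ Lower Bounds for Contracts with Risk-Averse Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Staying Monotone-Smooth}
\institute{}
\maketitle

\begin{abstract}
A contract is monotone-smooth if neither the agent's wage nor the principal's share falls when output rises. Cohen, Deligkas and Koren showed how to learn a contract that earns almost as much as the best monotone-smooth one, under stochastic dominance and bounded risk aversion. Their output need not be monotone-smooth itself. Under the same assumptions, we study the cost of returning a contract within distance $\gamma$ of the class. The agent's utility is a fixed, known $C^3$ function, and there are $k$ outcomes and $n$ effort levels.

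If the utility is not linear on the wage range, then for fixed $k\ge5$ and unrestricted $n$, learning to a small constant error takes $\gamma^{-\Theta(k)}$ rounds as $\gamma\to0$. For $\gamma=0$ no number of rounds suffices, even with three outcomes and two effort levels.

With full information and an efficiently computable utility, we prove a dichotomy. If absolute risk aversion is nondecreasing on the wage range, the problem can be solved to any precision in polynomial time. If it decreases anywhere, as it does for logarithmic utility, then it is NP-hard to decide whether any monotone-smooth contract makes the agent work, even with two effort levels. We also give an algorithm whose running time has exponent $O(\min\{n,k\})$. For the hard utilities, the Exponential Time Hypothesis rules out exponents $o(n)$ and $o(k)$.
\end{abstract}

\section{Introduction}

A firm that pays by results has to worry about the results being manipulated. If the wage falls when output rises, the worker gains by destroying output. If the wage rises faster than output, the worker gains by topping up output from her own pocket, and the firm gains by sabotage. Economists therefore often require both parties' shares to be nondecreasing in output. The requirement is familiar from the work of Innes~\cite{Innes} on financial contracts, and in insurance it is called the no-sabotage condition~\cite{CD}.

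Cohen, Deligkas and Koren~\cite{CDK} brought these contracts to learning theory under the name \emph{monotone-smooth}. Before them, Ho, Slivkins and Vaughan~\cite{HSV} had used bandit algorithms to compete with a given set of candidate contracts. The algorithm of~\cite{CDK} competes with the whole continuum of monotone-smooth contracts, and it allows the agent to be risk averse. It assumes that effort levels are ordered by stochastic dominance and that risk aversion is bounded. With $k$ outcomes, it searches a grid of roughly $(k/\eps)^k$ contracts and loses at most $\eps$ in profit.

In that result, monotone-smoothness is a property of the benchmark only. The proof rounds a contract upwards on a utility scale, and the rounded contract can leave the class. In the language of learning theory, the algorithm is improper. A principal who chose the class in order to prevent manipulation would want an output that lies in it, or at least very close to it. She might also hope to avoid the exhaustive search, because without the constraint the full-information problem reduces to convex programming~\cite{GH}.

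This paper shows how far these two improvements can go. We separate the loss in profit, $\eps$, from the distance $\gamma$ between the output and the class. All our lower bounds hold for a constant $\eps$, so they measure the cost of $\gamma$ alone. That cost is governed by the Arrow--Pratt coefficient of absolute risk aversion, $A=-u''/u'$, of the agent's utility $u$. Learning becomes hard as soon as $A$ is positive somewhere. Computing becomes hard as soon as $A$ decreases somewhere.

\subsection{The challenge of staying monotone-smooth}

Let $u=\ln$, let the minimum wage be $1$, and let three outcomes have values $1$, $4$ and $10$. Working costs $\ln8$ and gives the third outcome. Shirking costs $\frac34\ln2$ and gives the first two outcomes with probabilities $\frac14$ and $\frac34$. The agent may also reject the contract and get zero. She breaks ties in favor of higher effort.

Consider a monotone-smooth contract $w$, with wages at most $10$, under which the agent works. She accepts, so $w(3)\ge8$. Smoothness says that $w(3)\le w(2)+6$, and hence $w(2)\ge2$. She does not shirk, so
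\[
\frac{w(2)+6}{w(2)^{3/4}}\ \ge\ \frac{w(3)}{w(1)^{1/4}\,w(2)^{3/4}}\ \ge\ \frac{8}{2^{3/4}}.
\]
The left side is strictly decreasing for $w(2)\le10$, which forces $w=(1,2,8)$. This contract earns $2$. By Jensen's inequality, every other contract in the class earns at most $13/4-2^{3/4}<1.6$. The principal cannot buy a safety margin by paying more: the bonus is capped in money, and a richer agent values it less.

There is a second difficulty. Grossman and Hart~\cite{GH} make the principal's problem convex by using the utilities $u(w(i))$ as variables. The smoothness constraint need not be convex in these variables. Take $u=\ln$ and two outcomes whose values differ by $3$. The contracts $(1,4)$ and $(9,12)$ are smooth, but their midpoint in utility, $(3,\sqrt{48})$, is not. We show that any amount of this nonconvexity is enough to encode NP-hard problems.

\paragraph{\bf Further related work.}
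Most later work on learning contracts assumes a risk-neutral agent. Zhu et al.~\cite{Zhu} gave bounds exponential in $k$ for general bounded contracts, and noted that their hard instances satisfy neither stochastic dominance nor monotone-smoothness. Ai, Simchi-Levi and Zhong~\cite{Ai} showed that the minimax regret over $T$ rounds is $\widetilde\Theta(T^{k/(k+1)})$ for fixed $k$. Polynomially many samples suffice with a constant number of actions~\cite{BCMG}, or under stochastic dominance together with diminishing returns~\cite{CCDH}. All these bounds are finite once $k$ and $\eps$ are fixed. Ours diverge as $\gamma\to0$ with $k$ and $\eps$ fixed.

Known computational hardness results for a single agent rely on features such as succinctly described outcome spaces~\cite{DRT21} or private types~\cite{GSW}. Our instances have one type and are given as explicit tables. The profit lost by using monotone contracts is studied in~\cite{DRT19}, and Innes's constraints with a risk-averse agent are studied in~\cite{Matthews}. We know of no earlier hardness result for these constraints.

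We borrow several ideas. Planting an action that is chosen only on a small set of contracts is the method of~\cite{Zhu,Ai}. Lemma~\ref{lem:repair} is a utility-space version of the mixing argument in~\cite{DRT21,Zhu,CCDH}. The link between $A$ and the concavity of a wealth shift is due to Pratt~\cite{Pratt}. Quadratic encodings of \textsc{Subset Sum} go back to Sahni~\cite{Sahni}, and our encoding of \textsc{Clique} adapts that of Knauer, K\"onig and Werner~\cite{KKW}.

\paragraph{\bf Our contributions.}
We fix a known $C^3$ utility and a compact wage range. In statements about running time, the utility is efficiently computable. All our instances satisfy the assumptions of~\cite{CDK}.
\begin{itemize}[nosep,leftmargin=*]
\item If the utility is not linear on the wage range, exactly proper learning is impossible, already with three outcomes and two effort levels.
\item For the same utilities, fixed $k\ge5$, a small constant $\eps$ and any number of effort levels, the worst-case number of rounds is at least of order $\gamma^{-(k-4)/4}$. The grid of~\cite{CDK} achieves order $\gamma^{-k}$, so its exponent is optimal up to a constant factor.
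\item Unless $\mathrm P=\mathrm{NP}$, the full-information problem can be solved in time polynomial in the input length and $\log\frac1{\eps\gamma}$ if and only if $A$ is nondecreasing on the wage range. Hardness holds with two effort levels and a constant gap in profit.
\item For every utility we give an algorithm that is polynomial in $1/\gamma$ when either $n$ or $k$ is fixed. If $A$ decreases somewhere, the Exponential Time Hypothesis implies that its exponent cannot be made sublinear in either parameter.
\end{itemize}

\section{Preliminaries}

We use the model of~\cite{CDK}. Write $[m]=\{1,\dots,m\}$ and $[m^\star]=\{0,\dots,m\}$, and let $\|\cdot\|$ be the maximum norm. A utility $u$ and a nondegenerate compact \emph{wage range} $J\subset(0,\infty)$ are fixed throughout. Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $u$ and $J$.

An instance $\cI$ has outcome values $0<\pi(1)<\dots<\pi(k)=H$ and a minimum wage $w_0\le H$, with $w_0,H\in J$. Each effort level $e\in[n]$ has a distribution $f_e$ over outcomes and a cost $c(e)$. A contract is a vector $w$ of $k$ positive wages. Effort $e$ gives the agent and the principal, respectively,
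\[
U(w,e)=\sum_i f_e(i)\,u(w(i))-c(e),\qquad V_e(w)=\sum_i f_e(i)\,(\pi(i)-w(i)).
\]
Effort $0$ is rejection, with $U(w,0)=V_0(w)=0$. The agent picks an effort $\hat e(w)\in[n^\star]$ that maximizes $U(w,\cdot)$, and the principal earns $V(w)=V_{\hat e(w)}(w)$. Adding one constant to $u$ and to all costs changes nothing, so the sign of the costs is immaterial.

\begin{assumption}[FOSD]\label{as:fosd}
For each $i$, the tail probability $\sum_{i'\ge i}f_e(i')$ is nondecreasing in $e\in[n]$.
\end{assumption}

\begin{assumption}
Among her best responses, the agent takes the highest.
\end{assumption}

\begin{assumption}\label{as:u}
The utility is $C^3$ on $(0,\infty)$, with $u'>0$ and $u''\le0$. In statements about running time, $u$, $u'$ and $u''$ can be evaluated in a neighborhood of $J$ in time polynomial in the length of the argument and the number of bits required.
\end{assumption}

The bounded risk-aversion assumption of~\cite{CDK} then holds with $u$ as its own reference function. In statements about running time, instances have rational entries and $|\cI|$ denotes their bit length.

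In the learning problem, the principal knows $u$, $\pi$ and $w_0$, but nothing about the effort levels. In each round she offers any contract she likes, and she sees either a rejection or an independent outcome drawn from $f_{\hat e(w)}$. An algorithm \emph{learns} a contract with some property in $T$ rounds if, on every instance, it outputs such a contract after $T$ rounds with probability at least $2/3$.

\subsection{Bandits, Convexity and Hardness}

We use three known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:me} Given $N$ arms with rewards in a bounded interval, \textsc{MedianElimination} finds an $\eps$-optimal arm with probability $2/3$ in $O(N/\eps^2)$ rounds~\cite{EMM}.
\item\label{f:ell} Suppose a concave $\Lambda$-Lipschitz function on $[0,1]^k$ can be evaluated to any precision in polynomial time. Then it can be maximized to within $\lambda$ in time polynomial in $k$, $\log(\Lambda/\lambda)$ and the input length~\cite[Section~4.3]{GLS}.
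\item\label{f:eth} Under the Exponential Time Hypothesis (ETH), there is $s>0$ such that \textsc{3-Sat} with $r$ clauses has no $O(2^{sr})$-time algorithm~\cite{IPZ}. Moreover, $d$-\textsc{Clique} on $P$ vertices has no $F(d)P^{o(d)}$-time algorithm for any computable $F$~\cite{CHKX}.
\end{enumerate}

\section{Main Technical Results}

We first define the guarantee that we are after and state the theorems. Their proofs take up the rest of the section.

\subsection{Proper Contracts}

\begin{definition}[Monotone-smooth contract~\cite{CDK}]
A contract $w$ is monotone-smooth if both $w$ and $\pi-w$ are nondecreasing. The set $W$ consists of the monotone-smooth contracts with wages in $[w_0,H]$, and $\OPT=\sup_{w\in W}V(w)$.
\end{definition}

\begin{definition}[$(\eps,\gamma)$-solution]
Let $\eps,\gamma\in[0,1]$. A contract $w'$ is $\gamma$-proper if $\|w'-w\|\le\gamma$ for some $w\in W$. It is an $(\eps,\gamma)$-solution if, in addition, $V(w')\ge\OPT-\eps$.
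\end{definition}

The baseline is the rounding argument of Cohen, Deligkas and Koren, which we restate in these terms.

\begin{lemma}[{\cite[Section~3.3]{CDK}}]\label{lem:cdk}
Suppose the agent accepts $w\in W$, and $u(w'(i))-u(w(i))$ is nonnegative and nondecreasing in $i$. Then $V(w')\ge V(w)-\|w'-w\|$.
\end{lemma}
\begin{proof}
By FOSD, $U(w',e)-U(w,e)$ is nondecreasing in $e\in[n^\star]$, so $\hat e(w')\ge\hat e(w)$. Since $\pi-w$ is nondecreasing, FOSD also gives $V_{\hat e(w')}(w)\ge V(w)$. \qed
\end{proof}

\begin{proposition}[after \cite{CDK}]\label{prop:grid}
For $0<\gamma\le\eps/2$, an $(\eps,\gamma)$-solution can be learned in $(O(k/\gamma))^k\,\eps^{-2}$ rounds.
\end{proposition}
\begin{proof}
For $w\in W$, round $u(w(1))-u(w_0)$ and each $u(w(i+1))-u(w(i))$ up to a multiple of a step $\Theta(\gamma/k)$, chosen so that no wage moves by more than $\gamma$. This produces $(O(k/\gamma))^k$ contracts, all $\gamma$-proper. They include the constant contract $w_0$, which is rejected whenever some contract in $W$ is. With Lemma~\ref{lem:cdk}, it follows that one of them earns at least $\OPT-\gamma$. Apply~\ref{f:me} with accuracy $\eps/2$. \qed
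\end{proof}

Our first theorem shows that an exponent linear in $k$ is necessary, even when $\eps$ is a constant.

\begin{theorem}\label{thm:learn}
Suppose $A=-u''/u'$ is not identically zero on $J$. There are constants $\eps_0,c_\star>0$ such that, for every $\gamma\in(0,1]$, learning an $(\eps_0,\gamma)$-solution takes
\begin{enumerate}[label=(\roman*),nosep]
\item at least $\log_4(c_\star/\gamma)$ rounds on instances with $k=3$ and $n=2$;
\item at least $\bigl(c_\star/(k^3\gamma)\bigr)^{d/2}-1$ rounds on instances with $k\ge5$ outcomes and unrestricted $n$, where $d=\lfloor(k-3)/2\rfloor$.
\end{enumerate}
In particular, no number of rounds suffices for $\gamma=0$, even if $k=3$ and $n=2$.
\end{theorem}

The next two theorems concern a principal who knows the whole instance.

\begin{theorem}\label{thm:alg}
Let $\eps,\gamma\in(0,1]$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $A$ is nondecreasing on $J$, an $(\eps,\gamma)$-solution can be computed in time polynomial in $|\cI|$ and $\log\frac1{\eps\gamma}$.
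\item For every $u$, one can be computed in time $\bigl(\frac{2k}{\eps\gamma}\bigr)^{O(\min\{n,k\})}|\cI|^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
Suppose $A$ is not nondecreasing on $J$. There is a constant $\eps_0>0$ for which the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item With $n=2$, it is NP-hard to decide whether some contract in $W$ induces the higher effort. It is also NP-hard to distinguish $\OPT\ge2\eps_0$ from $\OPT\le0$, and to compute an $(\eps_0,\gamma)$-solution when $\gamma$ is given in binary.
\item Under ETH, no algorithm computes an $(\eps_0,\gamma)$-solution in time $F(k)\cdot(|\cI|/\gamma)^{o(k)}$ for a computable $F$.
\item Under ETH, no algorithm does so in time $F(n)\cdot(|\cI|/\gamma)^{o(n)}$ for a computable $F$.
\end{enumerate}
\end{theorem}

The reduction for part (i) uses an exponentially small $\gamma$. By Theorem~\ref{thm:alg}(ii), an inverse-polynomial $\gamma$ would make the case $n=2$ easy.

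\subsection{Three Anchor Outcomes}\label{sec:anchor}

All the lower bounds build on a general form of the first example in the introduction. Choose rationals $a$ and $\rho>0$ such that $I=[a-\rho,a+3\rho]\subseteq J$ and $A>0$ on $I$. Since $u'(t+\rho)/u'(t)=\exp(-\int_t^{t+\rho}A)$, there is a rational $p\in(0,1/4]$ with
\begin{equation}\label{eq:p}
u'(t+\rho)\le(1-2p)\,u'(t)\qquad\text{for all }t\in[a,a+2\rho].
\end{equation}
Put $\eps_0=p\rho/16$. Our instances have $w_0=a$ and $H\le a+2\rho$. They contain three \emph{anchor} outcomes, with values
\[
\pi(\lo)=a-\rho,\qquad\pi(\md)=a+p\rho,\qquad\pi(\hi)=a+p\rho+\rho.
\]
The \emph{shirking distribution} puts mass $p$ on $\lo$ and $1-p$ on $\md$. Its expected value is $a-p^2\rho$. Call an effort \emph{unprofitable} if its expected value is below $a$. A $\gamma$-proper contract that is rejected, or that induces an unprofitable effort, earns at most $\gamma$.

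Each construction has a reference contract $\bar w$ that pays $a$, $b$ and $b+\rho$ on the anchors, for some $b\in[a,a+p^2\rho]$. We describe a contract $w$ by the coordinates
\[
x_i=u(w(i))-u(\bar w(i)).
\]
We specify an effort level by writing its utility as an affine function of $x$. The coefficients are its outcome probabilities, and the constant term determines its cost. Define
\[
L(w)=x_\hi-(1-p)x_\md-px_\lo .
\]

\begin{lemma}\label{lem:anchor}
There is a constant $c_0>0$ with the following property. If $w\in W$ and $w(\md)\ge b$, then $L(w)\le-c_0\sigma_0$, where
\[
\sigma_0=\bigl(w(\md)-b\bigr)+\bigl(w(\md)+\rho-w(\hi)\bigr).
\]
Both terms of $\sigma_0$ are nonnegative.
\end{lemma}
\begin{proof}
The second term is nonnegative by smoothness. Let $c_0=p\,u'(a+3\rho)$. We have $x_\lo\ge0$ and
\[
u(w(\hi))\le u(w(\md)+\rho)-c_0\bigl(w(\md)+\rho-w(\hi)\bigr).
\]
By~\eqref{eq:p}, the function $t\mapsto u(t+\rho)-(1-p)u(t)$ has derivative at most $-c_0$ on $[a,a+2\rho]$. Integrating from $b$ to $w(\md)$ gives the claim. \qed
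\end{proof}

\subsection{The Lower Bound on Learning}

In this section we prove Theorem~\ref{thm:learn}. By taking $c_\star$ small, we may assume that $\gamma<\eps_0$. All wages of a $\gamma$-proper contract then lie in $I$, where $u$ is $O(1)$-Lipschitz.

\paragraph{Proof of part (i).}
Use only the anchor outcomes. Shirking has utility $px_\lo+(1-p)x_\md$ and working has utility $x_\hi$. The two costs depend on $b$, which is unknown to the principal. The contract $\bar w$ lies in $W$, induces work, and earns $a+p\rho-b\ge2\eps_0$. Hence a solution $w'$ earns more than $\gamma$, and it must induce work.

Take $w\in W$ with $\|w-w'\|\le\gamma$. The agent accepts $w'$, so $w'(\hi)\ge b+\rho$ and $w(\md)\ge b-\gamma$. She does not shirk, so $L(w)\ge-O(\gamma)$, and Lemma~\ref{lem:anchor} gives $w(\md)\le b+O(\gamma)$. Thus $|w'(\md)-b|=O(\gamma)$. We can therefore choose $\Omega(1/\gamma)$ values of $b$ whose sets of solutions are disjoint.

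Each round has four possible observations. For fixed random bits, an algorithm with $T$ rounds has at most $4^T$ possible outputs. Its success probabilities on the chosen instances sum to at most $4^T$, so $4^T=\Omega(1/\gamma)$. \qed

\medskip
The instances above can be solved by binary search. For part (ii) we hide an effort level that is invisible until the principal induces it.

Let $\lo=1$, $\md=k-1$, $\hi=k$ and $b=a+p^2\rho$. Let both $\pi$ and $\bar w$ be arithmetic progressions on the outcomes $1,\dots,k-1$. Their steps are $(1+p)\rho/(k-2)$ and $p^2\rho/(k-2)$. Moving each non-anchor wage by at most half a wage step keeps $\bar w$ in $W$. So there is $\theta=\Theta(1/k)$ such that every $x$ that vanishes on the anchors and has $\|x\|\le\theta$ describes a contract in $W$. For an integer $P\ge1$, put
\[
\omega=\frac{p^2}{8d},\qquad\mu=\frac{\omega\theta}{2P^2},\qquad\Gamma=\frac{\mu}{2d}=\Theta\Bigl(\frac1{k^3P^2}\Bigr).
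\]

The instance $\cI_0$ has the following efforts, in increasing order. First comes shirking, with utility $U_{\rm s}=px_\lo+(1-p)x_\md$. Next come the pairs $(j,v)\in[d]\times[P^\star]$ in lexicographic order, with utilities
\[
U_{j,v}=U_{\rm s}+\omega\Bigl[\frac vP(x_{2j}-x_\lo)+(x_{2j+1}-x_\lo)+2(j-1)(x_\md-x_\lo)\Bigr]-\mu v^2.
\]
Last comes working, with utility $x_\hi-\Gamma$. For each $\mathbf v\in[P^\star]^d$ with even entries, the instance $\cI_{\mathbf v}$ has one more effort, placed just below working. We call it \emph{hidden}. Its utility is
\[
U_{\mathbf v}=\frac12x_\hi+\frac1{2d}\sum_{j=1}^dU_{j,v_j}.
\]
Let $R_{\mathbf v}$ be the set of all contracts that induce the hidden effort in $\cI_{\mathbf v}$.

\begin{lemma}\label{lem:must}
The instances satisfy FOSD. There is a constant $c_1>0$ such that, if $\gamma\le c_1/(k^3P^2)$, every $(\eps_0,\gamma)$-solution of $\cI_{\mathbf v}$ lies in $R_{\mathbf v}$.
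\end{lemma}
\begin{proof}
Effort $(j,v)$ arises from shirking by moving mass at most $2d\omega=p^2/4$ from $\lo$ to outcomes no higher than $\md$. Increasing $v$ moves mass from $\lo$ to $2j$. Passing from $(j,P)$ to $(j+1,0)$ moves the mass on $2j$ and $2j+1$ to $\md$, and moves mass $\omega$ from $\lo$ to $2j+3$. All these moves are upward. The hidden effort puts mass at most $p/2$ below $\md$, whereas each $(j,v)$ puts more than $p/2$ on $\lo$ and none on $\hi$. This proves FOSD. Each $(j,v)$ is unprofitable, because $(p^2/4)(1+p)\rho<p^2\rho$.

Consider the contract in $W$ with $x_{2j}=\theta v_j/P$ and $x_{2j+1}=-\theta v_j^2/(2P^2)$ for $j\in[d]$, and with all other coordinates zero. Under it, $U_{j,v}=-\mu(v-v_j)^2$ and $U_{\rm s}=U_{\mathbf v}=0$, while working gives $-\Gamma$. So the agent takes the hidden effort. Wages below $\hi$ are at most $b$, and therefore
\[
\OPT\ge\tfrac12(a+p\rho-b)+\tfrac12(a-p^2\rho-b)=\tfrac12p\rho(1-3p)\ge2\eps_0.
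\]
A solution must thus induce either the hidden effort or work.

Suppose a contract within $\gamma$ of some $w\in W$ induces work. Comparing work with rejection and with shirking shows that $x_\hi$ and $L$, evaluated at $w$, are both at least $\Gamma-O(\gamma)$. This is positive for small $c_1$. But $x_\hi>0$ implies $w(\md)>b$ by smoothness, and then Lemma~\ref{lem:anchor} gives $L(w)\le0$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:disj}
The sets $R_{\mathbf v}$ are pairwise disjoint.
\end{lemma}
\begin{proof}
On $R_{\mathbf v}$ we have $x_\hi\le U_{\mathbf v}+\Gamma$. Substituting this into the definition of $U_{\mathbf v}$ gives $\sum_j(U_{\mathbf v}-U_{j,v_j})\le d\Gamma=\mu/2$. Every term is nonnegative, so
\begin{equation}\label{eq:near}
U_{j,v}\le U_{\mathbf v}\le U_{j,v_j}+\mu/2\qquad\text{for all }j,v.
\end{equation}
Suppose the same contract lies in $R_{\mathbf v'}$ and $v_j\ne v'_j$. Both numbers are even, so $v=(v_j+v'_j)/2$ is an integer. The utility $U_{j,v}$ is an affine function of $v$ minus $\mu v^2$, and hence $U_{j,v}\ge\frac12(U_{j,v_j}+U_{j,v'_j})+\mu$. This contradicts the average of~\eqref{eq:near} for $\mathbf v$ and $\mathbf v'$. \qed
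\end{proof}

\paragraph{Proof of part (ii).}
Outside $R_{\mathbf v}$, the agents of $\cI_0$ and $\cI_{\mathbf v}$ behave identically. Couple the runs of an algorithm on the two instances, so that they agree until it first offers or outputs a contract in $R_{\mathbf v}$. By Lemma~\ref{lem:must}, this event has probability at least $2/3$ on $\cI_{\mathbf v}$, and so also on $\cI_0$. A run with $T$ rounds names $T+1$ contracts, and there are at least $(P/2)^d$ vectors $\mathbf v$. Lemma~\ref{lem:disj} gives
\[
T+1\ge\tfrac23(P/2)^d.
\]
Take $P=\lfloor\sqrt{c_1/(k^3\gamma)}\rfloor$ and $c_\star\le c_1/64$. If $c_\star<k^3\gamma$, the claim is trivial. Otherwise $P\ge4\sqrt{c_\star/(k^3\gamma)}$, and the claim follows. \qed

\subsection{Algorithms}

In this section we prove Theorem~\ref{thm:alg}. Let $\lambda$ be a sufficiently small constant multiple of $\min\{\eps,\gamma\}$. We replace the discontinuous profit $V$ by the score $S=\max_{e\in[n^\star]}S_e$, where
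\[
S_e(w)=V_e(w)-\frac1\lambda\Bigl(\max_{e'\in[n^\star]}U(w,e')-U(w,e)\Bigr).
\]
We have $S\ge V$, and each $S_e$ is $O(1/\lambda)$-Lipschitz on $[w_0,H]^k$.

\begin{lemma}\label{lem:repair}
Given $w\in[w_0,H]^k$, we can compute in polynomial time a contract $w'$ with $\|w'-w\|=O(\lambda)$ and $V(w')\ge S(w)-O(\lambda)$.
\end{lemma}
\begin{proof}
Since $u'$ is bounded away from zero near $J$, bisection finds $w'$ with $\|w'-w\|=O(\lambda)$ and
\[
\bigl|u(w'(i))-u(w(i))-\lambda(\pi(i)-w(i))\bigr|\le\lambda^2\qquad\text{for all }i.
\]
For every $e\in[n^\star]$, the utility $U(w',e)$ is then within $\lambda^2$ of
\[
U(w,e)+\lambda V_e(w)=\max_{e'}U(w,e')+\lambda S_e(w).
\]
So $e=\hat e(w')$ satisfies $V_e(w)\ge S_e(w)\ge S(w)-2\lambda$. Finally, $V(w')\ge V_e(w)-\|w'-w\|$. \qed
\end{proof}

It now suffices to find $w\in[w_0,H]^k$ within $O(\lambda)$ of $W$ such that $S(w)\ge\max_WS-O(\lambda)$.

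\paragraph{Proof of part (i).}
Let $h=u^{-1}$, $B=[u(w_0),u(H)]$ and $\Delta_i=\pi(i+1)-\pi(i)$. For $t\in B$, put $\varphi_i(t)=u(\min\{h(t)+\Delta_i,H\})$. A vector $v\in B^k$ lies in $u(W)$ exactly when $v_i\le v_{i+1}\le\varphi_i(v_i)$ for all $i<k$. Until the cap $H$ is reached,
\[
\varphi_i'(t)=\exp\Bigl(-\int_{h(t)}^{h(t)+\Delta_i}A\Bigr),
\]
and afterwards $\varphi_i$ is constant. Since $A$ is nonnegative and nondecreasing, $\varphi_i$ is $1$-Lipschitz and concave. Hence the penalty
\[
\Pi(v)=\sum_{i<k}\bigl[(v_i-v_{i+1})^++(v_{i+1}-\varphi_i(v_i))^+\bigr]
\]
is convex.

Every $v\in B^k$ is within $\Pi(v)$ of $u(W)$. To see this, set $\tilde v_1=v_1$ and let $\tilde v_{i+1}$ be the point of $[\tilde v_i,\varphi_i(\tilde v_i)]$ nearest to $v_{i+1}$. At step $i$ the error grows by at most the $i$th term of $\Pi(v)$.

The function $v\mapsto S_e(h(v))$ is concave, because $h$ is convex and the agent's utilities are affine in $v$. Let $\Lambda=O(1/\lambda)$ bound its Lipschitz constant. After rescaling $B$, use~\ref{f:ell} to maximize
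\[
\Psi_e(v)=S_e(h(v))-(\Lambda+1)\Pi(v)
\]
over $B^k$ for each $e$, and keep the best pair $(e,v)$. Then
\[
\max_WS-O(\lambda)\le\Psi_e(v)\le S_e(h(\tilde v))-\Pi(v)\le\max_WS-\Pi(v).
\]
Thus $\Pi(v)=O(\lambda)$. Since $S(h(v))\ge\Psi_e(v)$, the contract $h(v)$ is as required. \qed

\paragraph{Proof of part (ii).}
Let $\eta=\lambda^2/k$. Rounding $w(1)-w_0$ and each wage increment down to a multiple of $\eta$ keeps a contract in $W$. It moves the wages by at most $\lambda^2$, and so it changes $S$ by $O(\lambda)$. We may therefore search only the $(O(1/\eta))^k$ contracts in $W$ with wages in $w_0+\eta\mathbb N$. If $k\le n$, we enumerate them.

Otherwise, note that $S(w)$ depends only on the $2n$ sums $\sum_if_e(i)u(w(i))$ and $\sum_if_e(i)w(i)$. Replace each summand by a multiple of $\eta$ within $\eta$ of it. This changes $S$ by $O(\lambda)$. A dynamic program over $i$ finds all reachable vectors of sums, with a witness contract for each. Its state consists of $w(i)$ and the $2n$ partial sums, so there are $(O(1/\eta))^{2n+1}$ states per outcome. \qed

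\subsection{Hardness under Decreasing Risk Aversion}

We derive Theorem~\ref{thm:hard} from one embedding result for a family of nonconvex quadratic systems.

\begin{definition}[Staircase system]
A staircase system has variables $y_1,\dots,y_N$, with $y_0=0$, that range over
\[
Y=\{y:\ 0\le y_j-y_{j-1}\le s_j\text{ for all }j\in[N]\}.
\]
Its inequalities are
\begin{align}
\textstyle\sum_jq_jy_j^2+\ell_1(y)&\ge0,\label{eq:Q}\\
\ell_e(y)&\ge0\qquad(2\le e\le m),\label{eq:L}\\
\textstyle\sum_j\beta_jy_j-\beta_0&\ge0.\label{eq:R}
\end{align}
Here $s_j>0$ and $q_j,\beta_j\ge0$ for $j\in[N]$, and the $\ell_e$ are affine. All data are rational. The system comes with an integer $M\ge2$, written in binary, that bounds $N$, $m$ and the absolute values of the data. It is \emph{feasible} if some $y\in Y$ satisfies all the inequalities. It is \emph{far from feasible} if every $y\in Y$ violates one of them by more than $1/M$.
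\end{definition}

\begin{theorem}\label{thm:embed}
Suppose $A$ is not nondecreasing on $J$. There is a constant $\eps_0>0$ such that from a staircase system we can compute, in polynomial time, an instance with $k=2N+3$ and $n=m+1$, and a number $\gamma=M^{-O(1)}$, with these properties.
\begin{enumerate}[label=(\alph*),nosep]
\item If the system is feasible, some contract in $W$ induces effort $n$, and $\OPT\ge2\eps_0$.
\item If it is far from feasible, no contract in $W$ induces effort $n$, and $\OPT\le0$.
\item Given any $(\eps_0,\gamma)$-solution, the two cases can be told apart in polynomial time.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:embed}. Inequality~\eqref{eq:R} becomes the agent's participation constraint, so it does not use up an effort level. We now prove the three parts of Theorem~\ref{thm:hard}.

\paragraph{Proof of part (i).}
Take a \textsc{Subset Sum} instance with positive integers $\alpha_1,\dots,\alpha_N$, total $Z$ and target $\alpha_0\le Z$. Let $K=40Z^2$, $s_j=K^j$ and $M=K^{N+1}$. Write $\xi_j=y_j/K^j$, so that $0\le\xi_j\le1+2/K$ on $Y$, and let $E=\sum_{j\ge1}\alpha_j\xi_j-\alpha_0$. The system has $m=1$, and its two inequalities are
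\[
\sum_j(\xi_j^2-\xi_j)-E+\frac{4Z}K\ge0\qquad\text{and}\qquad E\ge0.
\]

Suppose $\chi\in\{0,1\}^N$ hits the target, and set $y_j-y_{j-1}=K^j\chi_j$. Then $0\le\xi_j-\chi_j\le2/K$. Hence $\xi_j^2-\xi_j\ge-2/K$ and $0\le E\le2Z/K$. As $N\le Z$, both inequalities hold.

Conversely, suppose both hold up to $1/M$. The $N+1$ numbers $\xi_j(1-\xi_j)$ and $E$ sum to at most $5Z/K$, and each is at least $-3/K$. So each has absolute value at most $8Z/K$. Every $\xi_j$ is then within $16Z/K$ of some $\chi_j\in\{0,1\}$, and
\[
\Bigl|\sum_{j\ge1}\alpha_j\chi_j-\alpha_0\Bigr|\le24Z^2/K<1.
\]
Thus $\chi$ hits the target. Theorem~\ref{thm:embed} now gives all three claims, with $n=2$. \qed

\medskip
In the next two proofs, inequality~\eqref{eq:R} is the trivial $0\ge0$, and $M=(2dP)^C$ for a sufficiently large absolute constant $C$.

\paragraph{Proof of part (ii).}
We look for a $d$-clique in a graph on $[P]$. Let $N=2d$ and $s_j=2P^2$, and write
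\[
\xi_i=y_{2i-1}-(2i-1)P^2,\qquad\zeta_i=y_{2i}-2iP^2.
\]
Every choice of $\xi_i,\zeta_i\in[0,P^2]$ gives a point of $Y$. Put
\[
E_i(v)=\zeta_i-2v\xi_i+v^2=(\zeta_i-\xi_i^2)+(\xi_i-v)^2.
\]
The quadratic inequality is $\sum_i(\xi_i^2-\zeta_i)\ge0$. The linear inequalities are:
\begin{itemize}[nosep]
\item $1\le\xi_i\le P$, for $i\in[d]$;
\item $\zeta_i\ge(2v+1)\xi_i-v(v+1)$, for $i\in[d]$ and $v\in[P^\star]$;
\item $E_i(v)+E_{i'}(v')\ge1$, for $i<i'$ and all equal or nonadjacent vertices $v,v'$.
\end{itemize}
A clique $v_1,\dots,v_d$ gives the feasible point $\xi_i=v_i$, $\zeta_i=v_i^2$.

Conversely, suppose all inequalities hold up to $1/M$, and let $v_i\in[P]$ be an integer nearest to $\xi_i$. The second family, at $v=\lfloor\xi_i\rfloor$, gives
\[
\zeta_i-\xi_i^2\ge(\xi_i-v)(v+1-\xi_i)-\tfrac1M\ge\tfrac12|\xi_i-v_i|-\tfrac1M.
\]
The left sides sum to at most $1/M$. So $\zeta_i-\xi_i^2\le d/M$ and $|\xi_i-v_i|\le4d/M$, whence $E_i(v_i)<1/4$. By the third family, the $v_i$ form a clique.

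Theorem~\ref{thm:embed} gives an instance with $k=4d+3$ and $|\cI|/\gamma=(2dP)^{O(1)}$. The claim follows from~\ref{f:eth}. \qed

\paragraph{Proof of part (iii).}
Fix $d$, and take a \textsc{3-Sat} formula with $r$ clauses. For each clause, introduce two new Boolean variables and the equation
\[
(\text{number of true literals})-1-(\text{sum of the two new variables})=0.
\]
The formula is satisfiable exactly when these equations have a Boolean solution. Split the equations evenly into $d$ groups, and add up each group with weights $1,4,16,\dots$. Each left side lies in $[-3,2]$, so a weighted sum vanishes only if all its terms do.

There are at most $5r$ variables. Split them into $d$ groups of size $\lceil5r/d\rceil$, padding if necessary. Number the assignments of each group $0,\dots,P$, where $P<2^{5r/d+1}$. We obtain vectors $\psi_i(v)\in\mathbb Z^d$, with entries $O(P^2)$, such that the formula is satisfiable if and only if $\sum_i\psi_i(v_i)=0$ for some $v_1,\dots,v_d\in[P^\star]$.

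Index the variables of the system lexicographically by $(i,v)\in[d]\times[P+1]$, and let $z_{i,v}$ be the increment of $y$ at $(i,v)$. Its cap is $1$ for $v\le P$, and $P$ for $v=P+1$. We impose
\begin{gather}
\sum_{v\le P+1}z_{i,v}=P\qquad(i\in[d]),\label{eq:block}\\
\sum_i\Bigl[\psi_i(0)+\sum_{v\le P}z_{i,v}\bigl(\psi_i(v)-\psi_i(v-1)\bigr)\Bigr]=0,\label{eq:vec}\\
\sum_i\Bigl[\bigl(y_{i,P}-(i-1)P\bigr)^2-\sum_{v\le P}(2v-1)z_{i,v}\Bigr]\ge0.\label{eq:unary}
\end{gather}
Each scalar equation counts as two inequalities, so $m=4d+1$. A solution $v_1,\dots,v_d$ gives a feasible point: let $z_{i,1},\dots,z_{i,P}$ be $v_i$ ones followed by zeros, and let $z_{i,P+1}=P-v_i$.

Conversely, suppose everything holds up to $1/M$. By~\eqref{eq:block}, $y_{i,P}-(i-1)P$ is within $d/M$ of $\sum_{v\le P}z_{i,v}$. For $z\in[0,1]^P$ we have the identity
\[
\sum_v(2v-1)z_v-\Bigl(\sum_vz_v\Bigr)^2=\sum_vz_v(1-z_v)+2\sum_{v<v'}z_{v'}(1-z_v).
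\]
All terms on the right are nonnegative, so by~\eqref{eq:unary} each of them is $O(d^2P/M)$, in every group. Hence $(z_{i,1},\dots,z_{i,P})$ is within $O(d^2P/M)$ of a $0/1$ vector in which no one follows a zero. Let $v_i$ be its number of ones. By~\eqref{eq:vec}, the integer vector $\sum_i\psi_i(v_i)$ has norm $O(d^3P^4/M)<1$, so it is zero.

Theorem~\ref{thm:embed} gives $n=4d+2$ and $|\cI|/\gamma=(2dP)^{O(1)}$. An algorithm as in the statement would decide the formula in time $F(4d+2)\,(2dP)^{o(d)}$. For a large enough constant $d$ this is $O(2^{sr})$, contradicting~\ref{f:eth}. \qed

\subsection{Embedding a Staircase System}\label{sec:embed}

In this section we prove Theorem~\ref{thm:embed}. Each variable $y_j$ is represented by two outcomes whose wages are as far apart as smoothness allows, and which slide up together by $\theta y_j$. We choose the probabilities so that the first-order effects of the slide on incentives cancel. What remains is proportional to $y_j^2$ times the drop in $A$ between the two wages.

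We begin by giving the system a gap. On $Y$ we have $0\le y_j\le M^2$. With $K=M^7$ and $Q(y)=\sum_j(Kq_j+1)y_j^2$, define
\begin{align*}
g_0&=K\bigl(\textstyle\sum_j\beta_jy_j-\beta_0\bigr)+\sum_jy_j+1,\\
g_1&=Q+K\ell_1+1,\qquad g_e=Q+K^3\ell_e+1\quad(2\le e\le m).
\end{align*}
At a feasible point, all of $g_0,\dots,g_m$ are at least $1$. If the system is far from feasible, then at every $y\in Y$ one of them is at most $-1$. This uses $\sum_jy_j\le M^3$, $\sum_jy_j^2\le M^5$ and $Q\le M^{13}+M^5$. After renaming the coefficients,
\[
g_0(y)=\sum_j\beta_jy_j-\beta_0,\qquad g_e(y)=\sum_jq_jy_j^2+\sum_j\ell_{e,j}y_j+\ell_{e,0}\quad(e\in[m]),
\]
where $j$ ranges over $[N]$ and $q_j,\beta_j\ge1$. Replace $M$ by a constant power of itself, so that it bounds all these coefficients and all $y_j$, and so that it exceeds any constant we need. Set
\[
\Delta=M^{-4},\qquad\nu=M^{-5},\qquad\theta=M^{-10},\qquad\kappa=M^{-11}.
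\]

\paragraph{Outcomes.}
The function $A$ is $C^1$ and nonnegative, and $A'<0$ at some interior point of $J$. So we can choose the interval $I$ of Section~\ref{sec:anchor} with $A>0$ and $A'<0$ on $I$. The outcomes, in increasing order, are
\[
\lo,\ \md,\ \hi,\ 1^-,\ 1^+,\ \dots,\ N^-,\ N^+.
\]
Writing $0^+=\hi$, we set $\pi(j^-)=\pi((j-1)^+)+\theta s_j$ and $\pi(j^+)=\pi(j^-)+\Delta$. Then $H\le a+2\rho$.

Let $t_j=a+\rho+j\Delta$. For $y\in Y$, let $w_y$ pay $a$, $a$ and $a+\rho$ on the anchors, and
\[
w_y(j^-)=t_{j-1}+\theta y_j,\qquad w_y(j^+)=t_j+\theta y_j.
\]
Each $w_y$ lies in $W$. The reference contract $\bar w$ is the one with $y=0$, so $b=a$.

\paragraph{Efforts.}
For a non-anchor outcome $i$, let $X_i=(x_i-x_\hi)/u'(\bar w(i))$. Put
\[
\mu_j=\frac{2q_j}{A(t_{j-1})-A(t_j)},\qquad G=\sum_j\mu_j\,(X_{j^+}-X_{j^-}).
\]
The denominator is $\Theta(\Delta)$. Hence $\Omega(M^4)\le\mu_j\le O(M^5)$ and $\sum_j\mu_j=O(M^6)$. Define
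\begin{align*}
D_0&=x_\hi+\nu\Bigl[\sum_j\frac{\beta_j}2(X_{j^-}+X_{j^+})-\theta\beta_0\Bigr],\\
D_e&=L+\kappa\Bigl[G+\theta\sum_j\ell_{e,j}X_{j^+}+\theta^2\ell_{e,0}\Bigr]\qquad(e\in[m]).
\end{align*}
Effort $n=m+1$ has utility $D_0$. Effort $e\in[m]$ has utility $D_0-\lambda_eD_e$, where $\lambda_e=1-e/M^2$. So the agent chooses effort $n$ exactly when $D_0,\dots,D_m$ are all nonnegative.

\begin{lemma}\label{lem:valid}
These utilities define probability distributions, and every outcome from $\hi$ upwards has probability $\Omega(M^{-5})$ under each of them. FOSD holds, with margin $\Omega(M^{-13})$ at every outcome above $\lo$. Efforts $1,\dots,m$ have expected value at most $a-p^2\rho/2$.
\end{lemma}
\begin{proof}
The coefficients of $D_0$ sum to one, and those of $D_e$ sum to zero. At a non-anchor outcome, the coefficient of $D_0$ is between $\Omega(M^{-5})$ and $O(M^{-4})$, and that of $D_e$ is $O(M^{-6})$ in absolute value. So under every effort these outcomes have mass $\Omega(M^{-5})$ each and $O(M^{-3})$ in total. Effort $n$ puts the rest on $\hi$. Effort $e\le m$ puts $\lambda_ep$ on $\lo$ and $\lambda_e(1-p)$ on $\md$, which leaves at least $M^{-2}-O(M^{-3})$ for $\hi$. It is within total variation distance $1/M$ of the shirking distribution, which gives the last claim.

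Let $\tau_e(i)$ be the sum of the coefficients of $D_e$ on the outcomes from $i$ upwards. Let $\tau(i)$ be the same sum for $L+\kappa G$. Then $\tau_e(\md)=\tau(\md)=p$ and $\tau_e(\hi)=\tau(\hi)=1$. Since $(1/u')'=A/u'=\Omega(1)$ on $I$,
\[
\tau(j^+)\ge\tau(j^-)=\kappa\sum_{l\ge j}\mu_l\Bigl(\frac1{u'(t_l)}-\frac1{u'(t_{l-1})}\Bigr)=\Omega(\kappa).
\]
Also $|\tau_e(i)-\tau(i)|=O(\kappa\theta M^2)$. Hence $\tau_e(i)=\tau(i)(1+O(M^{-8}))$ for all $i$ above $\lo$. The tail of $f_e$ at $i$ is the tail of $f_n$ minus $\lambda_e\tau_e(i)$. The subtracted term is $\Omega(\kappa)$, and it falls by $\Omega(\kappa M^{-2})$ when $e$ increases by one. \qed
\end{proof}

The next lemma shows that on the contracts $w_y$ the agent's constraints reproduce the system.

\begin{lemma}\label{lem:taylor}
For $y\in Y$ and $e\in[m]$,
\[
D_e(w_y)=\kappa\theta^2\bigl(g_e(y)+O(1/M)\bigr),\qquad D_0(w_y)=\nu\theta\bigl(g_0(y)+O(1/M)\bigr).
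\]
\end{lemma}
\begin{proof}
At $w_y$ the anchor coordinates of $x$ vanish, so $L=0$. By Taylor's theorem,
\[
X_{j^+}=\theta y_j-\tfrac12A(t_j)\,\theta^2y_j^2+O(\theta^3M^3),
\]
and the same holds for $X_{j^-}$ with $t_{j-1}$ in place of $t_j$. The choice of $\mu_j$ gives $G=\theta^2\sum_jq_jy_j^2+O(\theta^3M^9)$, and $\theta M^9=1/M$. In the sums with coefficients $\ell_{e,j}$ and $\beta_j$, replacing $X_{j^\pm}$ by $\theta y_j$ causes an error of $O(\theta^2M^4)=\theta\cdot O(M^{-6})$. \qed
\end{proof}

It remains to show that the other contracts in $W$ do no better.

\begin{lemma}\label{lem:rigid}
For every $w\in W$ there is $y\in Y$ such that
\[
D_e(w)\le D_e(w_y)-\frac\kappa2\|w-w_y\|\qquad\text{for all }e\in[m].
\]
\end{lemma}
\begin{proof}
Define $y$ by $\theta(y_j-y_{j-1})=w(j^-)-w((j-1)^+)$. Since $w$ is monotone-smooth, $y\in Y$. Let $\sigma_0$ be as in Lemma~\ref{lem:anchor}, which applies because $w(\md)\ge a=b$. For $j\in[N]$, let
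\[
\sigma_j=\Delta-\bigl(w(j^+)-w(j^-)\bigr)\in[0,\Delta],
\]
and put $\sigma=\sigma_1+\dots+\sigma_N$.

Let $\tilde w$ agree with $\bar w$ on the anchors and have the same increments as $w$ from $\hi$ upwards. Then $\|w-\tilde w\|\le\sigma_0$, so $G(w)\le G(\tilde w)+O(M^6)\sigma_0$.

Passing from $\tilde w$ to $w_y$ raises the wage at $j^-$ by $\sigma_1+\dots+\sigma_{j-1}$ and the wage at $j^+$ by $\sigma_1+\dots+\sigma_j$. Along this segment the anchor wages are fixed, and all other wages lie in $[t_0,t_0+2M^{-3}]$. The partial derivative of $G$ in the wage at $j^\pm$ is therefore $\pm\mu_j(1+O(M^{-3}))$. It follows that
\[
G(w_y)-G(\tilde w)\ge\sum_j\mu_j\sigma_j-O(M^{-3})\,\sigma\sum_j\mu_j\ge\bigl(\Omega(M^4)-O(M^3)\bigr)\sigma\ge\sigma.
\]
We have $\|w-w_y\|\le\sigma_0+\sigma$, and the term $\theta\sum_j\ell_{e,j}X_{j^+}$ is $O(M^{-8})$-Lipschitz. Together with Lemma~\ref{lem:anchor}, this gives
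\[
D_e(w)-D_e(w_y)\le-c_0\sigma_0+\kappa\bigl[O(M^6)\sigma_0-\sigma+O(M^{-8})(\sigma_0+\sigma)\bigr].
\]
Since $\kappa M^6=M^{-5}$, the right side is at most $-\frac\kappa2(\sigma_0+\sigma)$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:embed}.}
Note that $\kappa\theta^2=M^{-31}$, $\nu\theta=M^{-15}$ and $\lambda_e\ge1/2$.

Suppose $y$ is feasible. By Lemma~\ref{lem:taylor}, under $w_y$ effort $n$ beats every other option, including rejection, by at least $M^{-31}/4$. It yields only outcomes from $\hi$ upwards, where $\pi-w_y\ge p\rho$. So $w_y$ earns at least $p\rho\ge2\eps_0$.

Suppose the system is far from feasible, and let $w\in W$. We claim that some option beats effort $n$ by at least $M^{-31}/4$. This is clear if $D_e(w)<-\kappa\theta^2/2$ for some $e\in[m]$, so assume otherwise. Take $y$ from Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:taylor}, for all $e\in[m]$,
\[
0\le\tfrac12\|w-w_y\|\le\theta^2\bigl(g_e(y)+\tfrac12+O(1/M)\bigr).
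\]
Hence $g_e(y)>-1$ for all $e\in[m]$, which forces $g_0(y)\le-1$. Since $g_1(y)=O(M^4)$, we also get $\|w-w_y\|=O(M^{-16})$. The utility $D_0$ is $O(1)$-Lipschitz, so
\[
D_0(w)\le M^{-15}\bigl(-1+O(1/M)\bigr)+O(M^{-16})\le-M^{-15}/2.
\]
Thus rejection beats effort $n$ by more than the claimed amount.

We now make the instance rational. The values, and the probabilities of $\lo$ and $\md$, are rational already. Using Assumption~\ref{as:u}, compute the costs and the non-anchor probabilities to within $M^{-34}$, and give the remaining mass to $\hi$. Tail probabilities, expected values, and utilities of contracts with wages in $I$ all change by $O(M^{-33})$. By the margins in Lemma~\ref{lem:valid}, the result is a valid instance in which efforts $1,\dots,m$ are unprofitable.

Let $\gamma=M^{-32}$. In the feasible case, $w_y$ still induces effort $n$, which proves (a). In the other case, effort $n$ trails the best option by at least $M^{-31}/5$ under every $\gamma$-proper contract, which proves (b). Finally, in the feasible case a solution earns at least $\eps_0>\gamma$, so it induces effort $n$. Evaluating the agent's utilities at the solution to within $M^{-32}$ therefore separates the two cases, which proves (c). \qed

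\section{Applications}

We spell out the results for three standard kinds of agent.

\paragraph{\bf Isoelastic agent.}
For $u(t)=\ln t$, for $u(t)=\sqrt t$, and for every utility with a constant rational coefficient $\eta>0$ of relative risk aversion, we have $A(t)=\eta/t$. This is positive and strictly decreasing, so Theorems~\ref{thm:learn} and~\ref{thm:hard} apply on every wage range.

The hardness comes from the smoothness constraint. If we delete the terms involving $\varphi_i$ from the penalty $\Pi$, the proof of Theorem~\ref{thm:alg}(i) works for every $u$. It then approximates the best monotone contract with wages in $[w_0,H]$, in the same sense and in polynomial time. Deleting $\Pi$ altogether does the same for all contracts with wages in $[w_0,H]$. For these agents, the smallest of the three classes is the only hard one.

\paragraph{\bf Constant absolute risk aversion.}
For $u(t)=1-e^{-t}$ we have $A\equiv1$. An informed principal can solve her problem in time polynomial in $\log(1/\gamma)$, by Theorem~\ref{thm:alg}(i). An uninformed principal with a fixed number $k\ge5$ of outcomes still needs $\gamma^{-\Omega(k)}$ rounds in the worst case, by Theorem~\ref{thm:learn}.

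\paragraph{\bf Risk-neutral agent.}
Here the learning lower bound disappears.

\begin{lemma}
If $u$ is linear, then $(O(k/\eps))^k\eps^{-2}$ rounds suffice to learn an exactly monotone-smooth contract that pays at least $w_0$ and earns at least $\OPT-\eps$.
\end{lemma}
\begin{proof}
For $w\in W$, round $w(1)-w_0$ and each wage increment up to a multiple of $\eps/(2k)$, and then truncate the $i$th increment at $\pi(i+1)-\pi(i)$. The result $w'$ is monotone-smooth, and $w'-w$ is nonnegative, nondecreasing and at most $\eps/2$. Conclude as in Proposition~\ref{prop:grid}. \qed
\end{proof}

This contract may exceed the cap $H$ by $\eps/2$, but the same freedom would not help against a risk-averse agent. A monotone-smooth contract with $w(k)>H$ pays more than the value of every outcome, so any contract within $\gamma$ of it earns at most $\gamma$. The solutions in the proof of Theorem~\ref{thm:learn} must earn at least $\eps_0>\gamma$. That theorem therefore remains true if the cap is dropped from the definition of $\gamma$-proper.

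\section{Conclusions}

The algorithm of Cohen, Deligkas and Koren leaves the class of monotone-smooth contracts, and it searches a grid whose size has exponent $k$. We showed that no learner can always stay in the class once the agent is risk averse somewhere on the wage range. Staying close to it requires a number of rounds whose exponent is linear in $k$. When absolute risk aversion decreases somewhere, the problem remains computationally hard even after the instance is revealed.

Some questions are left open. Our bounds place the learning exponent between about $k/4$ and $k$, and we do not know the right constant. The instances of Theorem~\ref{thm:hard} have oscillating likelihood ratios and outcomes with very close values. Does hardness survive under monotone likelihood ratios, or with equally spaced values? Finally, our polynomial lower bound on learning uses more effort levels as $\gamma$ shrinks. With a fixed number of effort levels we proved only a logarithmic bound, and it would be interesting to know whether that is the true dependence on $\gamma$.

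\end{document}
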